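# How Fast Can Spikes Reach the Equilibrium State? Tight Bounds for Deterministic Neuron Models in Feedback Spiking Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Training by implicit differentiation uses a feedback spiking neural network only as a solver for a fixed-point equation, so any neuron model that solves the same equation could take the place of the integrate-and-fire model. We determine how much this freedom can gain. We consider $n$ neurons with constant input and feedback weights of spectral norm at most a fixed $\gamma<1$. The neuron model is arbitrary, provided that it accesses the weights only through the currents caused by binary spikes. Let $\varepsilon$ be the target root-mean-square error and let $\ell=\log\min(n,1/\varepsilon)$. For large $\ell$ and $\log(1/\varepsilon)\le n^{1/100}$, the optimal number of time steps for deterministic neurons is
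$$\Theta\left(\frac{\log(1/\varepsilon)}{\log(1/\gamma)}\cdot\frac{\ell}{\log \ell}\right).$$
Hence the best error they can guarantee at all widths after $T$ steps is $2^{-\Theta_\gamma(\sqrt{T\log T})}$. In the same regime, stochastic neurons save at most a factor $O_\gamma(\log\log(1/\varepsilon))$. The linear equation of the backward pass behaves differently. At $\varepsilon=1/n$ it takes $\Theta_\gamma(\log^2 n/\log\log n)$ steps with deterministic neurons, but only $O_\gamma(\log n\log\log n)$ steps with stochastic ones.

## 1 Introduction

Spiking neural networks (SNNs) communicate by binary events, and the price is latency: a real number has to be spread over several time steps. In a feedback network, that number also changes while it is being transmitted.

Xiao et al. [1] showed that, under a spectral norm condition and a bound on the residual membrane potentials, the average firing rates of a feedback network of integrate-and-fire (IF) neurons converge to the solution of a fixed-point equation. Their training method differentiates this equation and ignores the dynamics that solved it. The IF model, however, is a slow solver. Its rates are multiples of $1/T$, so accuracy $\varepsilon$ takes $\Omega(1/\varepsilon)$ steps even without feedback. Real-valued fixed-point iteration takes $O(\log(1/\varepsilon))$ steps.

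Since the training method does not depend on the neuron model, we can ask for the best model. An isolated neuron can send one binary digit per step, which suggests that a suitable spiking network might match real-valued iteration up to a constant factor.

In this work, we show that this is impossible in wide networks when the neurons see the weights only through their synaptic currents. A spectral norm bound allows the error to spread over many scales, with a few neurons far from equilibrium and many neurons close to it. Linear synapses add up the spikes of all these neurons, so a single system of spike weights has to serve every scale. The slowdown is therefore governed by the number of scales that the subset sums of $m$ real numbers can reach, which is of order $m\log m$.

We fix the spectral norm bound $\gamma<1$, take constant inputs, and assume that $\ell=\log\min(n,1/\varepsilon)$ is large and $\log(1/\varepsilon)\le n^{1/100}$. Our contributions are as follows.

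1. We prove that the best deterministic neuron model needs $\Theta(\ell/\log\ell)$ times as many steps as real-valued iteration. The lower bound allows unlimited computation and coordination among the neurons. The upper bound uses identical local neurons and a weighted spike count as the readout.
2. We prove that stochastic neurons obey the same lower bound up to a factor $O_\gamma(\log\log(1/\varepsilon))$.
3. We show that for the linear equation of implicit differentiation, at $\varepsilon=1/n$, stochastic neurons are almost quadratically faster than all deterministic ones.

## 2 Related Work

**Equilibrium of Spiking Neural Networks.** Our starting point is the discrete single-layer setting of [1, Theorem 2]. The same authors later computed the backward equilibrium with spikes [2]. Chou et al. [3] bound the time that IF networks need for certain optimization problems. Oh and Lee [4] show that leaky IF (LIF) networks approach a neighborhood of the equilibrium geometrically, under a contraction condition in the maximum norm, with a radius set by the leak. These works study particular dynamics. Time-dependent spike weights are used in feedforward networks in [5, 6]. We know of no earlier lower bound that separates all such neuron models from real-valued iteration.

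**Quantized Iterative Methods.** Sending increments through a shrinking quantizer goes back at least to Tsitsiklis and Luo [7]. In the closest recent analysis, Lin et al. [8] retain the unquantized rate with about $\frac12\log n$ bits per coordinate and iteration using a scalar quantizer, and remove this overhead using a vector quantizer. Combining the scalar scheme with binary weighted spikes gives an overhead $O(\ell)$ in our setting. We lower it to $O(\ell/\log\ell)$, and show that with linear synapses no deterministic scheme does better. Our backward solver combines a shrinking quantizer with stochastic rounding, as in [9].

**Query Complexity and Subset Sums.** Lower bounds for products of a matrix with arbitrary real vectors [10, 11, 12] cannot exceed the cost of real-valued iteration, so they do not detect the cost of spikes. We borrow the resisting oracle from [10], spiked Gaussian matrices from [11], and the use of periodic functions of Gaussian variables from [13]. The $O(m\log m)$ bound on the scales of signed subset sums is due to Goemans (see [14]). Goldmann showed that it is tight (see [15]), using a construction of Håstad [16]. Our Lemma 1 adapts this construction and the related Fourier method for coin weighing [17].

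## 3 Preliminaries

### 3.1 The Fixed-Point Equations

Logarithms are in base 2, and $\|\cdot\|$ is the Euclidean or spectral norm. We absorb the threshold into the feedback matrix $W\in\mathbb R^{n\times n}$ and collect the constant input and bias in $x\in\mathbb R^n$. The **forward equation** of [1] is
$$a^*=f(a^*),\qquad f(a)=\sigma(Wa+x),\qquad \|W\|\le\gamma<1, \tag{1}$$
where $\sigma$ clips each coordinate to $[0,1]$. An estimate $\hat a$ has accuracy $\varepsilon$ if $\|\hat a-a^*\|\le\varepsilon\sqrt n$.

Implicit differentiation leads to the **backward equation**
$$\beta^*=A\beta^*+p,\qquad A=W^\top D, \tag{2}$$
where $D$ is a diagonal 0/1 mask and $p$ is the loss gradient, normalized so that $\|p\|\le1$. Here accuracy $\varepsilon$ means $\|\hat\beta-\beta^*\|\le\varepsilon$.

We write
$$L=\log(1/\varepsilon),\qquad \Gamma=\log(1/\gamma),\qquad \ell=\min(\log n,L).$$
Real-valued iteration solves (1) in $\lceil L/\Gamma\rceil$ steps. Our theorems assume
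$$\ell\ge\ell_0(\gamma),\qquad L\le n^{1/100}, \tag{3}$$
where $\ell_0(\gamma)$ is sufficiently large. These conditions imply $L\le2^{\ell/100}$. Implied constants are absolute unless they carry a subscript.

### 3.2 Spiking Solvers

A **spiking solver** is given $n,\gamma,\varepsilon$ and $x$. At step $t$ it chooses spikes $s[t]\in\{0,1\}^n$, as an arbitrary function of what it has seen, and observes the currents $Ws[t]$ exactly. After $T$ steps it outputs an arbitrary function of its observations. It has no other access to $W$. For (2), we replace $(W,x)$ by $(A,p)$.

A deterministic solver must reach accuracy $\varepsilon$ on every instance. A stochastic solver must do so with probability at least $2/3$ on every instance. A solver is **local** if all neurons run the same clocked rule, and neuron $i$ computes its spikes and output from its own input, currents and random bits.

The definition covers IF and LIF neurons with any reset, adaptive thresholds, synaptic filters, phase and latency codes, and arbitrary readouts. A ternary spike can be simulated in two steps.

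## 4 Optimal Spiking Solvers

We first construct a deterministic neuron model and show that it is optimal. We then turn to stochastic neurons, and finally to the backward equation.

### 4.1 Deterministic Neurons

#### 4.1.1 Upper Bound

With radix-2 weights, $\nu$ spikes span $\nu$ binary orders of magnitude. Weights that nearly cancel can span $\Omega(\nu\log\nu)$ of them at a small relative error.

**Lemma 1.** *Let $\nu\ge16$ be a power of 16. There is $c\in\mathbb R^{2\nu}$ such that every real $v$ with $|v|\le\nu^{\nu/8}$ has a word $z(v)\in\{0,1\}^{2\nu}$ satisfying*
$$|\langle c,z(v)\rangle-v|\le3\nu^{-1/4}|v|+1.$$

Let $\rho=\sqrt\gamma$ and $\eta=(\rho-\gamma)/3$. Divide time into frames $k=0,1,\dots$ of $2\nu$ steps, and let $\Delta_k=\eta\rho^k$. Neuron $i$ keeps a potential $u_i$, initially $x_i$, and a weighted spike count $\hat a_i$, initially 0. At the start of frame $k$ it selects the word
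$$z\big((\sigma(u_i)-\hat a_i)/\Delta_k\big),$$
which it emits during that frame. At step $t$ of the frame it updates
$$u_i\leftarrow u_i+\Delta_kc_t\,(Ws[t])_i,\qquad \hat a_i\leftarrow\hat a_i+\Delta_kc_t\,s_i[t]. \tag{4}$$
All neurons use the same gains, so $u=W\hat a+x$ throughout.

**Proposition 1.** *Let $n\ge1$, $0<\varepsilon<1$ and $\ell'\ge\max(\ell,\ell_0(\gamma))$. For some $\nu=O(\ell'/\log\ell')$ depending only on $\ell'$ and $\gamma$, the local solver (4) solves (1) to accuracy $\varepsilon$ in $\lceil2L/\Gamma\rceil$ frames.*

Both statements are proved in Appendix A.

#### 4.1.2 Lower Bound

The hard instances are built from vectors whose energy is spread evenly over many scales. For an integer $J$, take levels $j=1,\dots,J$, where level $j$ has $N_j=16^{J+j}$ coordinates and amplitude $\delta_j=(JN_j)^{-1/2}$. Put
$$N=\sum_jN_j\le2^{8J+1},\qquad m=\left\lfloor\frac{J}{2\log(2J+1)}\right\rfloor,\qquad \kappa=\frac1{288}.$$
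A **multiscale vector** $g\in\mathbb R^N$ has independent coordinates, uniform on $\{0,\delta_j\}$ in level $j$. In particular $\|g\|\le1$.

**Lemma 2.** *Let $J$ be sufficiently large, and let $O\subseteq\mathbb R^N$ be a fixed subspace of dimension at most $4^J$. With probability at least $1-2^{-16^J}$, a multiscale vector $g$ satisfies*
$$\operatorname{dist}^2\big(g,\ O+\operatorname{span}(s_1,\dots,s_m)\big)\ge\kappa\quad\text{for all }s_1,\dots,s_m\in\{0,1\}^N. \tag{5}$$

The spike vectors in (5) may depend on $g$. Thus even a solver that knows $g$ cannot pass an accurate copy of it through the synapses in $m$ steps. An adversary who answers with fresh multiscale vectors can force this delay repeatedly.

**Theorem 1.** *Under (3), the minimum number of steps of a deterministic spiking solver for the forward equation is*
$$\Theta\left(\frac L\Gamma\cdot\frac\ell{\log\ell}\right).$$
*The upper bound is attained by a local solver.*

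Lemma 2 is proved in Appendix B and Theorem 1 in Appendix C. Applying Proposition 1 with $\ell'=L$ and Theorem 1 with $n=\lceil1/\varepsilon\rceil$ gives the rate that holds uniformly in the width.

**Corollary 1.** *Fix $\gamma$. For sufficiently small $\varepsilon$, deterministic solvers need $\Theta(L^2/(\Gamma\log L))$ steps to solve (1) at all widths. Equivalently, for sufficiently large $T$, the optimal worst-case error over all widths is $2^{-\Theta(\sqrt{\Gamma T\log T})}$.*

The slowdown is specific to the spectral norm. If every row of $W$ has absolute sum at most $\gamma$, the proof of Proposition 1 works in the maximum norm with frames of length $O_\gamma(1)$, and $O_\gamma(L)$ steps suffice.

### 4.2 Stochastic Neurons

The adversary for Theorem 1 adapts to the solver and keeps the equilibrium in the linear range of $\sigma$. Against stochastic neurons we instead use a random chain of nonlinear stages. Each stage hides the next multiscale vector until the current one has been transmitted accurately.

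**Theorem 2.** *Under (3), every stochastic spiking solver for the forward equation needs*
$$\Omega\left(\frac L{\log L}\cdot\frac\ell{\log\ell}\right)$$
*steps. In particular, for fixed $\gamma$ and large $T$, the error that it can guarantee at all widths is at least $2^{-O(\sqrt T\log T)}$.*

The proof is in Appendix D.

### 4.3 The Backward Equation

In a linear equation, independent unbiased rounding errors remain unbiased as they circulate. No fixed weight matrix is then likely to focus them on a few neurons, so short words suffice.

**Theorem 3.** *Assume (3) and $\varepsilon\le1/n$. For the backward equation:*

*(a) the minimum number of steps of a deterministic solver is $\Theta\big(\frac L\Gamma\cdot\frac{\log n}{\log\log n}\big)$;*

*(b) a local stochastic solver succeeds with probability at least $1-1/n$ in $O\big(\frac L\Gamma\log\log n\big)$ steps.*

The proof is in Appendix E. Table 1 compares the results.

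*Table 1: Time steps for fixed $\gamma$ and $\varepsilon=1/n$. Real-valued iteration takes $O(\log n)$ steps.*

| Equation | Deterministic neurons | Stochastic neurons |
|---|---|---|
| Forward | $\Theta(\log^2n/\log\log n)$ | $\Omega(\log^2n/(\log\log n)^2)$ |
| Backward | $\Theta(\log^2n/\log\log n)$ | $O(\log n\log\log n)$ |

## 5 Conclusion

We have studied how far a change of neuron model can accelerate a contractive feedback SNN with constant input. Among deterministic solvers that see the weights only through spike currents, the best error guarantee over all widths is $2^{-\Theta_\gamma(\sqrt{T\log T})}$. This is far below the $1/T$ precision of firing rates, but geometric convergence uniformly in the width is impossible, even with stochastic neurons. For the backward equation at accuracy $1/n$, stochastic neurons come within a doubly logarithmic factor of real-valued iteration.

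## A Proof of Lemma 1 and Proposition 1

*Proof of Lemma 1.* Write $\nu=2^d$ and $B=\nu^{1/4}\ge2$. Index $\nu$ coordinates by $y\in\{-1,1\}^d$, and let $\chi_\alpha(y)=\prod_{i\in\alpha}y_i$. List the sets $\alpha\subseteq[d]$ with $|\alpha|\ge d/2$ as $\alpha_1,\dots,\alpha_R$ in order of nondecreasing size. There are $R\ge\nu/2$ of them. Define
$$c'=\frac1\nu\sum_{j=1}^RB^j\chi_{\alpha_j}.$$
It suffices to approximate $v$ by $\langle c',z'\rangle$ with $z'\in\{-1,0,1\}^\nu$. We then take $c=(c',-c')$ and split $z'$ into its positive and negative parts. By symmetry assume $v\ge0$. For $v<1$ take $z'=0$.

Otherwise $B^{j-1}\le v\le B^j$ for some $j\le R$. Round $v/B^j$ down to a multiple $\pi$ of $B^{-2}$, so that $0\le v-\pi B^j\le v/B$. Since $B^2=2^{d/2}$ divides $2^{|\alpha_j|}$, there is a subset $E$ of the cube that has density $\pi$ and depends only on the coordinates in $\alpha_j$. Let $z'=\chi_{\alpha_j}\mathbf 1_E$.

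The coefficient $\nu^{-1}\langle\chi_\alpha,z'\rangle$ equals $\pi$ for $\alpha=\alpha_j$. It always has absolute value at most $\pi$, and it vanishes unless $\alpha\subseteq\alpha_j$. In particular it vanishes for $\alpha_i$ with $i>j$. Hence
$$|\langle c',z'\rangle-\pi B^j|\le\pi\sum_{i<j}B^i\le\frac v{B-1}\le\frac{2v}B.$$
The total error is at most $3v/B$. ∎

*Proof of Proposition 1.* Let $\nu$ be the least power of 16 with $\nu^{\nu/8}\ge2^{\ell'+1}/\eta$. For large $\ell_0(\gamma)$ we have $\nu=O(\ell'/\log\ell')$ and $3\nu^{-1/4}\le\eta$. Let $K=\lceil2L/\Gamma\rceil$, and let $\hat a^k$ be the estimate at the start of frame $k$. We show by induction for $k\le K$ that
$$\|\hat a^k-a^*\|\le\rho^k\sqrt n,\qquad \hat a^k\in[-1,2]^n.$$

This holds for $k=0$. Suppose it holds for some $k<K$, and put $r=f(\hat a^k)-\hat a^k$. Then $\|r\|\le2\rho^k\sqrt n$ and $|r_i|\le2$. Since $\rho^{-k}\le1/\varepsilon$,
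$$|r_i|/\Delta_k\le(2/\eta)\min(\sqrt n,\rho^{-k})\le2^{\ell'+1}/\eta.$$
Lemma 1 therefore applies. It gives $\hat a^{k+1}=f(\hat a^k)+\xi$ with $|\xi_i|\le\eta(|r_i|+\rho^k)\le1$. Thus $\hat a^{k+1}\in[-1,2]^n$ and
$$\|\hat a^{k+1}-a^*\|\le(\gamma+3\eta)\rho^k\sqrt n=\rho^{k+1}\sqrt n.$$
Finally, $\rho^K\le\varepsilon$. ∎

## B Proof of Lemma 2

For $c\in\mathbb R^m$, let $\Sigma(c)$ be the set of its subset sums. A vector $h=o+\sum_tc_ts_t$ with $o\in O$ and binary $s_t$ has $h_i\in o_i+\Sigma(c)$ for every $i$.

**Few levels are hit.** Say that $c$ *hits* level $j$ if two elements of $\Sigma(c)$ differ by a number in $(2\delta_j/3,4\delta_j/3)$. Suppose that $q$ levels are hit, and choose one such difference $\langle c,y\rangle$ with $y\in\{-1,0,1\}^m$ for each. Since $\delta_{j+1}=\delta_j/4$, each difference is less than half of the preceding one, so their $2^q$ subset sums are distinct. All these sums have the form $\langle c,y\rangle$ with $y\in\{-J,\dots,J\}^m$. Therefore $2^q\le(2J+1)^m$, which gives $q\le J/2$. This is the form of Goemans' bound that we need.

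**Close approximation determines a coordinate.** For $i$ in level $j$, define
$$\psi_i(o,c)=\begin{cases}\delta_j&\text{if }\operatorname{dist}(\delta_j-o_i,\Sigma(c))<\delta_j/6,\\0&\text{otherwise.}\end{cases}$$
If level $j$ is not hit and $|g_i-h_i|<\delta_j/6$, then $g_i=\psi_i(o,c)$. This is immediate when $g_i=\delta_j$. If instead $g_i=0$ and $\psi_i=\delta_j$, then $\Sigma(c)$ has elements within less than $\delta_j/6$ of both $-o_i$ and $\delta_j-o_i$, so the level is hit.

**Counting.** The vector $\psi(o,c)$ is determined by the signs of $H=2^{m+1}N$ affine functions of $(o,c)$, on a space of dimension $d\le4^J+m$. The standard bound for hyperplane arrangements gives at most $(2H+1)^d=2^{O(J4^J)}$ sign patterns.

For a fixed $\psi$ and level $j$, Hoeffding's inequality bounds the probability that $g$ and $\psi$ differ in fewer than $N_j/4$ coordinates of that level by $e^{-N_j/8}\le e^{-2\cdot16^J}$. By a union bound, except with probability $2^{-16^J}$, the vector $g$ differs from every $\psi(o,c)$ in at least $N_j/4$ coordinates of every level $j$. Summing over the levels that are not hit, we obtain
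$$\|g-h\|^2\ge\sum_{j\text{ not hit}}\frac{N_j}4\cdot\frac{\delta_j^2}{36}\ge\frac J2\cdot\frac1{144J}=\kappa.\qquad∎$$

## C Proof of Theorem 1

The upper bound is Proposition 1. For the lower bounds here and below, set
$$J=\lfloor\ell/14\rfloor,\qquad n_0=2^{14J}\le\min(n,1/\varepsilon).$$
Then $m=\Theta(\ell/\log\ell)$. We split the neurons into $\lfloor n/n_0\rfloor\ge n\varepsilon/2$ groups of size $n_0$, with no connections between groups. Unused neurons receive zero weights and inputs.

**Proposition 2.** *Let $1\le T\le2^J$, and let $p\in\mathbb R^{n_0}$ be a unit vector orthogonal to $\mathbf 1$. An adversary can answer any $T$ adaptive binary queries consistently with two matrices $W_+$ and $W_-$ such that $\|W_\pm\|\le\gamma$, $W_\pm\mathbf 1=0$, and*
$$\|(I-W_+)^{-1}p-(I-W_-)^{-1}p\|\ge2\gamma^{289\lceil T/m\rceil+1}.$$

*Proof.* Reserve $2T+1$ disjoint blocks of $N$ coordinates. The adversary maintains a subspace $S$ and a matrix $W_S$ that vanishes on $S^\perp$. Write $P_U$ for the orthogonal projection onto a subspace $U$, and define
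$$b=(I-W_S)^{-1}p,\qquad r=P_{S^\perp}b.$$
Initially $S=\operatorname{span}(\mathbf 1)$ and $W_S=0$, so $r=p$.

**Extension.** To *extend* by a unit vector $q\perp S$, put $S'=S+\mathbb Rq$. Take an unused block, and let $O$ be the space of restrictions of vectors in $S'+\mathbb Rr$ to this block. There will be at most $2T+1$ extensions, so $\dim O\le4^J$.

By Lemma 2, some vector of norm at most 1 on this block satisfies (5). Project it onto $O^\perp$ and normalize it, which preserves (5). Extend it by zero outside the block and call the result $g$. Then $g$ is orthogonal to $S'$ and to $r$. Set
$$W_{S'}=W_S+\gamma gq^\top.$$
The vectors $q$ used in successive extensions are orthonormal, and so are the vectors $g$. Hence $\|W_{S'}\|\le\gamma$. The action on $S$ is unchanged.

Let $\lambda=\langle q,b\rangle=\langle q,r\rangle$. Since $W_{S'}g=0$, the new values of $b$ and $r$ satisfy
$$b'=b+\gamma\lambda g,\qquad r'=P_{S'^\perp}r+\gamma\lambda g,\qquad \|r'\|^2=\|r\|^2-(1-\gamma^2)\lambda^2. \tag{6}$$

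**One round.** Divide the queries into rounds of at most $m$. At the start of a round, extend by $r/\|r\|$. This replaces $r$ by $\tau g_0$, where $\tau=\gamma\|r\|$. For each query $s\notin S$ in the round, extend by the normalized vector $P_{S^\perp}s$. Answer every query by $W_Ss$ once $s\in S$.

Let $g_t$ and $\lambda_t$, for $t\ge1$, belong to these further extensions, and let $Q=\sum_t\lambda_t^2$. By (6), at the end of the round,
$$r=P_{S^\perp}\Big(\tau g_0+\gamma\sum_t\lambda_tg_t\Big),\qquad \|r\|^2=\tau^2-(1-\gamma^2)Q.$$
On the block of any $g_t$, $t\ge0$, the restriction of the final $S$ lies in the sum of the corresponding $O$ and the span of at most $m$ binary vectors. The blocks are disjoint, so (5) gives
$$\|r\|^2\ge\kappa(\tau^2+\gamma^2Q).$$
Put $X=\|r\|^2/\tau^2$ and eliminate $Q$. This yields $(1-\gamma^2)X\ge\kappa(1-\gamma^2X)\ge\kappa(1-X)$, and hence
$$X\ge\frac1{1+(1-\gamma^2)/\kappa}\ge e^{-(1-\gamma^2)/\kappa}\ge\gamma^{2/\kappa}.$$
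A whole round therefore multiplies $\|r\|$ by at least $\gamma^{1+1/\kappa}=\gamma^{289}$. In particular, $r$ never vanishes.

**Completion.** After the last round, take $q=r/\|r\|$, construct $g$ as in an extension, and put $W_\pm=W_S\pm\gamma gq^\top$. Both matrices agree with all the answers. By the calculation in (6), their solutions are $b\pm\gamma\|r\|g$. ∎

Now consider a deterministic solver with $T$ steps. If $T>2^J$, then $T\ge mL/\Gamma$ by (3) and we are done. Otherwise run a separate copy of the adversary in each group, with input
$$x=\tfrac12\mathbf 1+\mu p,\qquad \mu=(1-\gamma)/2.$$
The vector $\frac12\mathbf 1+\mu(I-W_\pm)^{-1}p$ lies in $[0,1]^{n_0}$ and solves $a=W_\pm a+x$, so it is the equilibrium of the group.

Choosing $+$ in every group, or $-$ in every group, gives two instances on which the solver has the same output. Accuracy on both requires
$$\mu\gamma^{289\lceil T/m\rceil+1}\sqrt{n\varepsilon/2}\le\varepsilon\sqrt n.$$
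Taking logarithms gives $289\,\Gamma\lceil T/m\rceil\ge L/2-O_\gamma(1)$. Thus $T=\Omega(mL/\Gamma)$. ∎

## D Proof of Theorem 2

We keep $J$, $n_0$ and the groups of Appendix C. Put
$$K=\left\lfloor\frac L{40\log L}\right\rfloor,\qquad T=K\lfloor m/2\rfloor,\qquad M=2^{12J},\qquad \theta=\frac1{100T}.$$
By (3), $T\le L^2\le2^J$. We show that $T$ steps do not suffice, beginning with a single group. Terms $o(1)$ refer to $J\to\infty$.

### D.1 The Random Network

Let $\phi$ be the odd triangle wave with period $1/J$ and range $[-1,1]$. Its sine coefficients have absolute sum 1. The function $\phi^2$ has mean $1/3$, and the absolute sum of its Fourier coefficients is finite and independent of $J$. So every Gaussian variable $Y$ with variance at least $\kappa$, whatever its mean, satisfies
$$|\mathbb E\phi(Y)|\le e^{-2\pi^2\kappa J^2},\qquad \mathbb E\phi(Y)^2=\tfrac13+o(1). \tag{7}$$
On $[-J,J]$ we can write $\phi(y)=\sum_{i=1}^R\alpha_i\operatorname{ReLU}(y-b_i)$, with $R\le5J^2$, $|\alpha_i|\le8J$ and $|b_i|\le J$.

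Draw multiscale vectors $g_1,\dots,g_{K+1}$ and standard Gaussian matrices $G_k\in\mathbb R^{M\times N}$ and $Z_k\in\mathbb R^{N\times M}$ for $k\le K$, all independently. Let $\delta\in\mathbb R^N$ be the vector of amplitudes, so that $\tilde g_k=2g_k-\delta$ is a unit vector. Define
$$w_k=\phi(G_kg_k),\qquad H_k=Z_k+\theta\,\tilde g_{k+1}w_k^\top.$$

Consider the ReLU network with $2K+1$ layers whose first layer is $(v_1^+,v_1^-)=(g_1,0)$ and whose later layers alternate between
$$u_{k,i}=\operatorname{ReLU}\big(G_k(v_k^+-v_k^-)-b_i\mathbf 1\big),\qquad i=1,\dots,R,$$
and
$$v_{k+1}^+=\operatorname{ReLU}(y_k),\qquad v_{k+1}^-=\operatorname{ReLU}(y_k-\delta),\qquad\text{where } y_k=\frac8{\theta M}H_k\sum_i\alpha_iu_{k,i}.$$
It has $2N(K+1)+KMR\le n_0$ neurons.

Let $\mathcal G$ be the event that, for every $k\le K$,
$$\|G_k\|,\|Z_k\|\le3\sqrt M,\qquad \|G_kg_k\|_\infty\le J,\qquad \|w_k\|^2\ge M/4,\qquad \|Z_kw_k\|_\infty\le J\sqrt M.$$
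Then $\Pr(\mathcal G)=1-o(1)$. The first condition follows from the standard bound $\Pr(\|G\|>\sqrt M+\sqrt N+t)\le e^{-t^2/2}$. The second and fourth follow from Gaussian tails and a union bound over $2^{O(J)}$ coordinates. For the third, Lemma 2 gives $\|g_k\|^2\ge\kappa$ with overwhelming probability, and we apply (7) and Hoeffding's inequality.

On $\mathcal G$ we have $v_k^+-v_k^-=g_k$ for every $k$. Indeed, if this holds for $k$, then $\sum_i\alpha_iu_{k,i}=w_k$ and
$$y_k=\frac{8\|w_k\|^2}M\tilde g_{k+1}+\frac8{\theta M}Z_kw_k.$$
The first coefficient lies in $[2,8]$. Each coordinate of the second term has absolute value at most $800J2^{-5J}\le J^{-1/2}2^{-4J}=\delta_J$. So each coordinate of $y_k$ is at least its amplitude where $g_{k+1}$ is nonzero, and is negative elsewhere. This proves the claim for $k+1$.

We now rescale, using the positive homogeneity of ReLU. First divide the activations $u_{k,i}$ by $\sqrt M$. On $\mathcal G$, all activations are then at most 1, and every matrix between consecutive layers has norm at most $\Lambda=CJ^2T$ for an absolute constant $C\ge1$. Next multiply the activations of layer $j=0,\dots,2K$ by $(\gamma/\Lambda)^j$.

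On $\mathcal G$, the resulting block subdiagonal matrix $W$ has $\|W\|\le\gamma$, and the rescaled activations solve (1). The input $x$ depends on no random variable other than $g_1$. By reading the last layer, we turn an estimate of the equilibrium with Euclidean error less than
$$E_0=\sqrt{\kappa/2}\,(\gamma/\Lambda)^{2K}$$
into an estimate $\hat g$ with $\|\hat g-g_{K+1}\|^2<\kappa$. Since $\Lambda/\gamma\le L^5$ for large $\ell_0(\gamma)$, we have $E_0\ge\varepsilon^{1/4}/24$.

### D.2 The Last Vector Stays Hidden

We claim that every solver with $T$ steps satisfies
$$\Pr\big(\|\hat g-g_{K+1}\|^2<\kappa\big)\le0.01+o(1). \tag{8}$$
Here we do not condition on $\mathcal G$, and the solver may behave arbitrarily on invalid instances. Fix its random bits.

One step can be simulated by one product with each $G_k$ and one with each $H_k$. The vector given to $G_k$ is a difference of two binary vectors. We orthonormalize the vectors given to each $H_k$, omitting dependent ones, which loses no information. The *transcript* consists of $g_1$ and all these products. Divide the steps into $K$ rounds of length $\lfloor m/2\rfloor$.

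Conditionally on all the $g_j$, all the $G_j$ and the past, the answer of $H_k$ to a new unit vector $q$ has law
$$\mathcal N\big(\theta\langle w_k,q\rangle\tilde g_{k+1},\,I_N\big).$$
Define an *ideal experiment* in which this law is replaced by $\mathcal N(0,I_N)$ for products with $H_k$ in rounds $1,\dots,k$. Everything else is unchanged. Let $P_k$ project onto the span of the vectors given to $H_k$ in those rounds. Apply the chain rule to the joint laws of the $g_j$, the $G_j$ and the transcript. In natural units it gives
$$\mathrm{KL}(\text{ideal}\,\|\,\text{real})=\frac{\theta^2}2\sum_{k=1}^K\mathbb E_{\text{ideal}}\|P_kw_k\|^2. \tag{9}$$

In the ideal experiment, the transcript through round $k$ is generated from $g_1,\dots,g_k$, from $w_1,\dots,w_{k-1}$, from products with the matrices $G_j$, and from fresh noise. This has two consequences.

First, $g_k$ is independent of the span of the vectors given to $G_k$ before round $k$, which has dimension at most $T$. The vectors added in round $k$ lie in the span of $m$ binary vectors. Let $S_k$ be the span of all vectors given to $G_k$ through round $k$. By Lemma 2, $\operatorname{dist}^2(g_k,S_k)\ge\kappa$ except with probability $2^{-16^J}$.

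Second, condition on $g_1,\dots,g_k$, on $G_1,\dots,G_{k-1}$ and on the transcript through round $k$. This fixes $S_k$ and $P_k$. The matrix $G_k$ has been accessed only through adaptive products, so its restriction to $S_k^\perp$ is still standard Gaussian. The coordinates of $G_kg_k$ are therefore independent Gaussians with variance $\operatorname{dist}^2(g_k,S_k)$. When this variance is at least $\kappa$, the coordinates of $w_k$ are independent, have variance at most 1, and have means bounded by (7).

Since $P_k$ has rank at most $T$, these facts give
$$\mathbb E_{\text{ideal}}\|P_kw_k\|^2\le T+Me^{-4\pi^2\kappa J^2}+M2^{-16^J}\le T+1.$$
So (9) is at most $\theta^2T^2=10^{-4}$. By Pinsker's inequality, the two experiments are within $0.01$ in total variation.

In the ideal experiment, $g_{K+1}$ is independent of the entire transcript. Lemma 2 with $O=\mathbb R\hat g$ shows that the event in (8) has ideal probability $o(1)$. This proves (8).

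### D.3 Combining the Groups

In each group place an independent copy of the network, conditioned on its event $\mathcal G$. Every resulting instance satisfies $\|W\|\le\gamma$.

For a given group, the other groups can be regarded as part of the solver's randomness. By (8), its error is less than $E_0$ with probability at most $(0.01+o(1))/\Pr(\mathcal G)\le0.05$. By Markov's inequality, with probability at least $0.9$, at least half of the groups have error at least $E_0$. In that case
$$\frac{\|\hat a-a^*\|}{\sqrt n}\ge\frac{E_0\sqrt\varepsilon}2\ge\frac{\varepsilon^{3/4}}{48}>\varepsilon.$$
Hence the solver fails with probability at least $0.9$ on some fixed instance. Since $T=\Omega(L\ell/(\log L\log\ell))$, the first assertion follows. Taking $n=\lceil1/\varepsilon\rceil$ gives the lower bound $\Omega(L^2/\log^2L)$, and hence the second. ∎

## E Proof of Theorem 3

Here $\ell=\log n\le L$.

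**Part (a).** For the lower bound, take $D=I$ and apply Proposition 2 to $A$ on one group. Either $T>2^J$ or $\gamma^{289\lceil T/m\rceil+1}\le\varepsilon$. In both cases $T=\Omega(mL/\Gamma)$.

For the upper bound, use the neuron (4) with $\sigma$ replaced by the identity. The initial error is at most $1/(1-\gamma)\le\sqrt n$. The Euclidean part of the induction in Appendix A applies for every $k$, using the range bound $|r_i|/\Delta_k\le2\sqrt n/\eta$. After $K=\lceil3L/\Gamma\rceil$ frames the error is at most $\rho^K\sqrt n\le\varepsilon^{3/2}\sqrt n\le\varepsilon$.

**Part (b).** As in (4), the neurons maintain $\hat\beta$ and $A\hat\beta+p$, starting from $\hat\beta^0=0$. In frame $k$, neuron $i$ rounds
$$\rho^{-k}\big(A\hat\beta^k+p-\hat\beta^k\big)_i$$
to an adjacent integer, independently and without bias. It sends this integer in binary, using gains $\pm2^j\rho^k$. Frames of $2\lceil\log(\ell+1)\rceil$ steps accommodate all integers of absolute value at most $\ell$. On overflow, the neuron sends zero. We run $K=\lceil4L/\Gamma\rceil$ frames, and $K<n$ by (3).

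Consider first the process with unlimited word length. Its error $e^k=\hat\beta^k-\beta^*$ satisfies $e^{k+1}=Ae^k+\xi^k$. Given the past, the coordinates of $\xi^k$ are independent, have mean zero, and are bounded by $\rho^k$. For a fixed unit vector $v$,
$$\langle v,e^k\rangle=\langle v,A^ke^0\rangle+\sum_{j<k}\sum_i\big((A^\top)^{k-1-j}v\big)_i\,\xi_i^j.$$
The first term has absolute value at most $\gamma^k/(1-\gamma)$. The double sum is a martingale, and the squares of its increment bounds add up to at most
$$\sum_{j<k}\gamma^{2(k-1-j)}\gamma^j\le\frac{\gamma^{k-1}}{1-\gamma}.$$
By the Azuma–Hoeffding inequality, there is a constant $C_\gamma$ such that $|\langle v,e^k\rangle|\le C_\gamma\rho^k\sqrt\ell$ except with probability $n^{-3}$.

Apply this to the normalized nonzero rows of $A-I$ for each $k<K$, and to the coordinate vectors for $k=K$. With probability at least $1-1/n$, all these bounds hold. The rows of $A-I$ have norm at most 2, and the quantities being rounded are the coordinates of $\rho^{-k}(A-I)e^k$. Every transmitted integer therefore has absolute value at most $2C_\gamma\sqrt\ell+1\le\ell$.

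On this event no overflow occurs, so the actual process agrees with the unlimited one. Its final error is
$$\|e^K\|\le C_\gamma\varepsilon^2\sqrt{n\ell}\le\varepsilon.\qquad∎$$

## F Discussion of Limitations

The lower bounds are worst-case statements for the single-layer model with an arbitrary feedback matrix. They do not cover solvers whose neurons are calibrated in advance from $W$, or networks given additional synapses derived from $W$. The constants are not optimized. The neuron (4) needs a shared clock and precise gains, and we make no claim about its performance at practical sizes.

The stochastic bounds are not known to be tight. For the forward equation with fixed $\gamma$, a factor $\log\log(1/\varepsilon)$ separates Theorem 2 from the upper bound in Theorem 1. For the backward equation, we do not know whether the factor $\log\log n$ in Theorem 3(b) is necessary.
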